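\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\textbf{A Gindikin Theorem for the Wishart Random Walk on the Cone of Positive Definite Matrices}}
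\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiplicative random walk on the cone of real $m\times m$ positive definite matrices, $m\ge2$, whose steps have the Wishart distribution $W_m(a,I_m)$, $a>\frac12(m-1)$, and we ask whether it can take a fractional number of steps. We prove that an orthogonally invariant $t$th convolution power of the step distribution exists if and only if $t\in\{0,1,\ldots,m-2\}\cup[m-1,\infty)$, whatever the value of $a$. The same holds for the nonsingular multivariate beta distributions with second parameter $b\ge1$, a restriction which is automatic for $m\ge3$. It follows that a product of $n$ independent real standard Gaussian $m\times m$ matrices is distributed as a product of $q$ independent, identically distributed real $m\times m$ matrices, invariant or not, if and only if $q$ divides $n$ or $n\ge q(m-1)$.

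\smallskip
\noindent
{\em Running head}: Fractional Steps of the Wishart Random Walk.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we determine the real times to which the Wishart random walk can be interpolated. Let $\cP_m$ be the cone of real $m\times m$ positive definite matrices, where $m\ge2$ throughout, and write $x\circ y=x^{1/2}yx^{1/2}$. Bagyan and Richards \cite{BR} obtained maximal inequalities for the walk
\begin{equation}
\label{eq:walk}
S_1=X_1,\qquad S_{n+1}=S_n\circ X_{n+1},
\end{equation}
with independent, identically distributed (i.i.d.), orthogonally invariant steps, and they gave special attention to Wishart steps; see also \cite{ABO}. Their approach rests on the associativity and commutativity, in distribution, of the operation $\circ$. By those properties the distributions of $S_1,S_2,\ldots$ form a discrete convolution semigroup, so it is natural to ask what lies between its members. Is there a distribution that deserves to be called the distribution of $S_{3/2}$? That is, can three Wishart steps be replaced by two i.i.d.\ steps of another kind?

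For \emph{sums} of Wishart matrices the corresponding problem goes back to L\'evy \cite{Levy} and was solved by Gindikin \cite{Gindikin}. If
\begin{equation}
\label{eq:Lambda}
\Lambda_m=\{0,1,\ldots,m-2\}\cup[m-1,\infty),
\end{equation}
then the $t$th additive convolution power of $W_m(a,I_m)$ exists if and only if $2at\in\Lambda_m$. For products there is no obstruction at either extreme of the dimension: a scalar normal variable is infinitely divisible under multiplication (Pinelis \cite{Pinelis}), and the standard Marchenko--Pastur law has free multiplicative powers of every positive order \cite{BBCC}.

The closest earlier work is that of Kieburg and K\"osters \cite{KK}. They interpolated between products of \emph{complex} Gaussian matrices and their inverses, and found that the interpolating densities are nonnegative only under restrictions of Gindikin type; the complex counterpart of our question is therefore theirs. F\"orster, Kieburg, and K\"osters \cite{FKK} identified this kind of positivity with total positivity of order $m$. Both papers depend on determinantal formulas for the complex spherical functions and singular value densities. As is noted in \cite{FKK}, such formulas are not available for real matrices, and we know of no earlier treatment of the real problem.

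We shall prove that the real Wishart walk can take $t$ steps if and only if $t\in\Lambda_m$. Unlike the additive answer, this does not depend on $a$.

In Section \ref{sec:prelim}, we define fractional powers by means of Cholesky pivots and list the classical facts that we need. Section \ref{sec:general} contains two general results. Theorem \ref{thm:obstruction} shows that the restriction $t\in\Lambda_m$ is forced by the behavior of the step distribution near the boundary of the cone. Theorem \ref{thm:transfer} constructs orthogonally invariant matrices with prescribed pivots from unitarily invariant measures on Hermitian matrices, and it serves as our substitute for the determinantal formulas.

In Section \ref{sec:wishart}, we apply these results to Wishart steps and to nonsingular multivariate beta steps with second parameter $b\ge1$ (Theorem \ref{thm:main}). We then remove the invariance assumption on the factors and determine when a product of $n$ real Gaussian matrices is a product of $q$ arbitrary i.i.d.\ real matrices (Theorem \ref{thm:gaussian}). In particular, Pinelis' theorem fails in every dimension $m\ge2$, already for two factors.

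Appendix \ref{appendix} supplies the Hermitian measures that are used in the construction.

\section{Pivots and convolution powers on \texorpdfstring{$\boldsymbol{\cP_m}$}{Pm}}
\label{sec:prelim}

We write $g'$ for the transpose of $g$, and $\eqdist$ for equality in distribution. Integrals over the orthogonal group $O(m)$ and the unitary group $U(m)$ are taken with respect to Haar probability measure. A random $X\in\cP_m$ is called \emph{invariant} if $kXk'\eqdist X$ for all $k\in O(m)$. We set $V(z)=\prod_{i<j}(z_i-z_j)$ and, given $a>\frac12(m-1)$,
$$
a_j=a-\tfrac12(j-1)>0,\qquad j=1,\ldots,m.
$$

Let $D_j(x)$ be the $j$th leading principal minor of $x\in\cP_m$, with $D_0=1$. The \emph{pivots} of $x$ are the ratios $D_j(x)/D_{j-1}(x)$, and $\ell(x)\in\R^m$ denotes the vector of their logarithms. If $L$ is lower triangular with positive diagonal, then the pivots of $LL'$ are the numbers $L_{jj}^2$. Hence
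\begin{equation}
\label{eq:cocycle}
\ell(LyL')=\ell(LL')+\ell(y),\qquad y\in\cP_m.
\end{equation}
Every nonsingular $g$ has the form $g=Lk$ with $k\in O(m)$. Therefore, for fixed $g$ and invariant $Y$,
\begin{equation}
\label{eq:cocycle2}
\ell(gYg')\eqdist\ell(gg')+\ell(Y).
\end{equation}
For $s\in\CC^m$, define
$$
\Delta_s(x)=\exp\Big(\sum_{j=1}^m s_j\ell_j(x)\Big),\qquad \widehat X(s)=\E\,\Delta_s(X),
$$
whenever the expectation converges absolutely. Thus $\xi\mapsto\widehat X(\ii\xi)$, $\xi\in\R^m$, is the characteristic function of $\ell(X)$.

With $\rho_j=\frac14(2j-m-1)$, the spherical functions of $\cP_m$ and the Plancherel density are
$$
\phi_\xi(x)=\int_{O(m)}\Delta_{\rho+\ii\xi}(kxk')\dd k,\qquad
\omega(\xi)=\prod_{i<j}(\xi_i-\xi_j)\tanh\pi(\xi_i-\xi_j),
$$
for $\xi\in\R^m$, and $|\phi_\xi|\le\phi_0\le1$; see \cite[Chapter XIV]{FK} or \cite{Terras}. We will use three classical facts.

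\begin{itemize}
\item[(F1)] The function $\xi\mapsto\E\,\phi_\xi(X)$ determines the distribution of an invariant $X$ \cite{Gangolli64,Terras}.

\item[(F2)] For $T>0$ and $x\in\cP_m$,
$$
\int_{\R^m}e^{-T|\xi|^2}\phi_\xi(x)\,\omega(\xi)\dd\xi\ge0,
$$
because this integral is a positive multiple of the heat kernel \cite{Gangolli68,Terras}.

\item[(F3)] If the characteristic function of a real random variable agrees near $0$ with a holomorphic function, then its moment-generating function is finite near $0$. Each finite endpoint of the interval of convergence is a singular point of the moment-generating function \cite[Theorem 7.1.1]{Lukacs}.
\end{itemize}

The next lemma is standard, and we include its short proof.

\begin{lemma}
\label{lem:basic}
Let $X,Y,Y_1,Y_2,\ldots$ be invariant random matrices in $\cP_m$.

(i) If $X$ and $Y$ are independent, then $X\circ Y$ is invariant and $\ell(X\circ Y)\eqdist\ell(X)+\ell(Y)$.

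(ii) $\ell(X^{-1})\eqdist-(\ell_m(X),\ldots,\ell_1(X))$.

(iii) If $\ell(X)\eqdist\ell(Y)$, then $X\eqdist Y$.

(iv) If $\ell(Y_r)$ converges in distribution as $r\to\infty$, then the limit is the distribution of $\ell(Y_\infty)$ for some invariant $Y_\infty\in\cP_m$.
\end{lemma}

\begin{proof}
Part (i) follows from the identity $k(x\circ y)k'=(kxk')\circ(kyk')$, and from \eqref{eq:cocycle2} conditionally on $X$.

For (ii), let $J$ be the permutation matrix that reverses the coordinates. If $x=LL'$, then the lower triangular factor of $Jx^{-1}J$ is $J(L')^{-1}J$, whose diagonal entries are $L_{mm}^{-1},\ldots,L_{11}^{-1}$. Also, $JX^{-1}J\eqdist X^{-1}$.

For (iii), invariance and Fubini's theorem give $\E\,\phi_\xi(X)=\widehat X(\rho+\ii\xi)$, the integrability being ensured by $\phi_0\le1$. The right-hand side depends only on the distribution of $\ell(X)$, so (F1) applies.

For (iv), each diagonal entry of $Y_r$ has the same distribution as the first pivot. Hence the sequence $\tr Y_r$ is tight, and so is $\log\det Y_r=\sum_j\ell_j(Y_r)$. The sets $\{x:\tr x\le C,\ \det x\ge1/C\}$ are compact in $\cP_m$, so a subsequence of $Y_r$ converges in distribution in $\cP_m$. Its limit is invariant, and $\ell$ is continuous.
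\end{proof}

Now let $X$ be invariant, with $\widehat X(s)<\infty$ for all real $s$ near $0$, and let $t\ge0$. We say that \emph{the power $X^{\circ t}$ exists} if there is an invariant $Y\in\cP_m$ such that
\begin{equation}
\label{eq:power}
\widehat Y(\ii\xi)=\big[\widehat X(\ii\xi)\big]^t\quad\text{for all $\xi\in\R^m$ near $0$},
\end{equation}
where the principal branch is used. We then write $Y\sim X^{\circ t}$. The following lemma shows that this definition expresses the question asked in the introduction.

\begin{lemma}
\label{lem:power}
For $X$ as above, condition \eqref{eq:power} determines the distribution of $Y$. If the steps of the walk \eqref{eq:walk} are distributed as $X$, then $S_n\sim X^{\circ n}$. Moreover, for $n,q\in\N$, the matrix $S_n$ is distributed as the $q$th position of some walk with i.i.d.\ invariant steps if and only if $X^{\circ(n/q)}$ exists.
\end{lemma}

\begin{proof}
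By (F3), each $\ell_j(Y)$ has a finite moment-generating function near $0$. So the characteristic function of $\ell(Y)$ is real-analytic on $\R^m$ and is determined by \eqref{eq:power}, and Lemma \ref{lem:basic}(iii) gives the first assertion. The second follows from Lemma \ref{lem:basic}(i).

Consequently, a walk with steps distributed as an invariant $Y$ has the distribution of $S_n$ at time $q$ if and only if $\widehat Y(\ii\xi)^q=\widehat X(\ii\xi)^n$ near $0$. Both transforms are continuous and equal to $1$ at $0$, so this is \eqref{eq:power} with $t=n/q$.
\end{proof}

\section{An obstruction and a construction on \texorpdfstring{$\boldsymbol{\cP_m}$}{Pm}}
\label{sec:general}

Our first result restricts the singularities that the transform of an invariant matrix can have. In the proof we test the distribution against the heat kernel centered at a very small scalar matrix. Only small values of $\xi$ then matter, and for those values $\omega(\xi)$ is nearly proportional to $V(\xi)^2$.

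\begin{theorem}
\label{thm:obstruction}
Let $a>\frac12(m-1)$, $t\ge0$, and $B=\prod_{j=1}^m[-a_j,0]$. Let $R$ be holomorphic on a complex neighborhood of $B$, with no zeros on $B$, and set
$$
F(s)=R(s)\prod_{j=1}^m(a_j+s_j)^{-t}.
$$
If there is an invariant $Y\in\cP_m$ such that $\widehat Y(\ii\xi)=F(\ii\xi)$ for all $\xi\in\R^m$ near $0$, then $t\in\Lambda_m$.
\end{theorem}

\begin{proof}
Let $\cN$ be the set of $s\in\CC^m$ that lie at distance less than $\eta$ from $B$ and satisfy $\operatorname{Re}(a_j+s_j)>0$ for all $j$. This set is open and convex, and it contains $0$ and the real part of each of its points. We choose $\eta>0$ so small that $F$ is holomorphic on $\cN$. For real $\sigma\in\cN$, the function $z\mapsto F(z\sigma)$ is holomorphic near $[0,1]$, so (F3), applied to $\sum_j\sigma_j\ell_j(Y)$, shows that $\widehat Y(\sigma)<\infty$. Hence $\widehat Y$ is holomorphic on $\cN$, and $\widehat Y=F$ there.

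Suppose that $t\notin\Lambda_m$, and put $d=\lfloor t\rfloor+2$. Then
\begin{equation}
\label{eq:d}
2\le d\le m,\qquad d-2<t<d-1.
\end{equation}
The leading $d\times d$ block $Y_0$ of $Y$ is an invariant matrix in $\cP_d$, and its pivots are the first $d$ pivots of $Y$. For the rest of the proof, $\rho$, $\phi$, and $\omega$ refer to $\cP_d$.

For small $\eps>0$ and $v\in\R^d$, define
$$
s(\eps,v)=\big(-a_1+\eps(1+\ii v_1),\ldots,-a_d+\eps(1+\ii v_d),0,\ldots,0\big)\in\CC^m,
$$
and let $\zeta=\eps-a+\frac14(d-1)$. Then $\zeta+\rho_j=\eps-a_j$ for $j\le d$, and $\sum_j\rho_j=0$. Therefore
$$
\E\big[(\det Y_0)^\zeta\,\phi_{\eps v}(e^{1/\eps}Y_0)\big]
=e^{\ii(v_1+\cdots+v_d)}\,\widehat Y\big(s(\eps,v)\big).
$$
The expectation of the absolute value of the quantity in brackets is at most $\widehat Y(s(\eps,0))$, which is finite.

Fix $\delta>0$. Apply (F2) with $x=e^{1/\eps}Y_0$ and $T=\delta/\eps^2$, substitute $\xi=\eps v$, multiply by $(\det Y_0)^\zeta$, and take expectations. By Fubini's theorem, and after division by a positive constant,
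\begin{equation}
\label{eq:positivity}
\int_{\R^d}\frac{\widehat Y(s(\eps,v))}{\widehat Y(s(\eps,0))}\cdot
\frac{\omega(\eps v)}{(\pi\eps^2)^{d(d-1)/2}}\prod_{j=1}^d e^{\ii v_j-\delta v_j^2}\dd v\ \ge0.
\end{equation}
The first ratio has modulus at most $1$. For fixed $v$, the point $s(\eps,v)$ belongs to $\cN$ for small $\eps$, and it tends to a point of $B$ that does not depend on $v$. As $R$ has no zeros on $B$, the first ratio tends to $\prod_j(1+\ii v_j)^{-t}$ as $\eps\to0$. The second ratio is bounded by $V(v)^2$ and tends to $V(v)^2$. By dominated convergence,
$$
I_\delta:=\int_{\R^d}V(v)^2\prod_{j=1}^d(1+\ii v_j)^{-t}e^{\ii v_j-\delta v_j^2}\dd v\ \ge0.
$$

Since $V(v)^2=(-1)^{d(d-1)/2}V(1+\ii v_1,\ldots,1+\ii v_d)^2$, expansion of the two Vandermonde determinants (Andr\'eief's identity) gives
$$
I_\delta=(-1)^{d(d-1)/2}\,d!\,\det\big(M_\delta(i+j)\big)_{i,j=0}^{d-1},
\qquad
M_\delta(r)=\int_\R(1+\ii v)^{r-t}e^{\ii v-\delta v^2}\dd v.
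$$
Let $\gamma(x)=x^{t-1}e^{-x}/\Gamma(t)$, $x>0$, and let $\gamma_\delta$ be the convolution of this density with the centered normal density of variance $2\delta$. By Fourier inversion, $M_\delta(r)$ is the value at $x=1$ of $2\pi(1+\mathrm{d}/\mathrm{d}x)^r\gamma_\delta(x)$. Because $\gamma$ is integrable and is smooth near $1$, each derivative of $\gamma_\delta$ at $1$ converges to that of $\gamma$. Hence
$$
\lim_{\delta\to0}M_\delta(r)=\frac{2\pi e^{-1}}{\Gamma(t-r)},\qquad r=0,1,2,\ldots.
$$
Next, $\Gamma(t-i)/\Gamma(t-i-j)$ is a monic polynomial of degree $j$ in $t-i$. By column operations and the Vandermonde formula,
$$
\det\Big(\frac1{\Gamma(t-i-j)}\Big)_{i,j=0}^{d-1}=(-1)^{d(d-1)/2}\prod_{i=0}^{d-1}\frac{i!}{\Gamma(t-i)}.
$$
Letting $\delta\to0$, we conclude that $\prod_{i=0}^{d-1}1/\Gamma(t-i)\ge0$. However, by \eqref{eq:d}, $t-i>0$ for $i\le d-2$, whereas $t-d+1\in(-1,0)$. The product is therefore strictly negative, which is a contradiction.
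\end{proof}

The last determinant is a confluent minor of the kernel $\gamma(x-y)$, familiar from the theory of total positivity \cite{Karlin}. In the complex case, total positivity enters through an exact formula for the density \cite{KK,FKK}. Here it appears only in the limit $\eps\to0$.

\begin{example}
\label{ex:schwartz}
Let $G$ be a random real $m\times m$ matrix whose density $w$ is a Schwartz function, with $w(0)>0$ and $w(k_1gk_2)=w(g)$ for all $k_1,k_2\in O(m)$. Put $X=GG'$. We claim that $X^{\circ t}$ can exist only if $t\in\Lambda_m$.

Take $a=m/2$. In the coordinates $g=Lk$, Lebesgue measure is proportional to $\prod_jL_{jj}^{m-j}\dd L\dd k$. Let $w_1(y)$ be the integral of $w(L)$ over the subdiagonal entries of a lower triangular $L$ with diagonal $y$. Then $w_1$ is a nonnegative Schwartz function on $\R^m$ with $w_1(0)>0$, and for a constant $C>0$,
$$
\widehat X(s)=C\int_{\R_+^m}w_1(y)\prod_{j=1}^m y_j^{2(a_j+s_j)-1}\dd y,\qquad\operatorname{Re}(a_j+s_j)>0.
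$$
Integrating by parts once in each variable, we obtain
$$
R_1(s):=\widehat X(s)\prod_{j=1}^m(a_j+s_j)
=\frac{C}{(-2)^m}\int_{\R_+^m}\partial_1\cdots\partial_mw_1(y)\prod_{j=1}^m y_j^{2(a_j+s_j)}\dd y,
$$
and the last integral is holomorphic for $\operatorname{Re}(a_j+s_j)>-\frac12$. At a point $s\in B$, it shows that $R_1(s)$ is a positive multiple of the integral of $w_1(y)\prod_{j:\,s_j>-a_j}y_j^{2(a_j+s_j)-1}$ over the face of $\R_+^m$ on which $y_j=0$ whenever $s_j=-a_j$. Thus $R_1>0$ on $B$, and Theorem \ref{thm:obstruction} applies with $R=R_1^t$.
\end{example}

We turn to existence. If $Z$ is Hermitian and positive definite, then so is its complex conjugate $\overline Z=Z'$. The matrix $\overline ZZ$ is similar to $Z^{1/2}\overline ZZ^{1/2}$, so it has positive eigenvalues.

\begin{theorem}
\label{thm:transfer}
Let $a>\frac12(m-1)$ and $A=\diag(a_1,\ldots,a_m)$. Let $H$ be a random $m\times m$ Hermitian matrix with distribution $e^{-\tr Ah}\,\nu(\mathrm{d}h)$, where the positive measure $\nu$ is invariant under unitary conjugation. Let $u\in U(m)$ and $k\in O(m)$ be Haar distributed, with $H,u,k$ independent. Put
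$$
Z=u\,e^{-H/2}\,u^*,\qquad X=k\diag(\lambda_1,\ldots,\lambda_m)\,k',
$$
where $\lambda_1\ge\cdots\ge\lambda_m$ are the eigenvalues of $\overline ZZ$. Then $X$ is an invariant matrix in $\cP_m$, and
$$
\ell(X)\eqdist-(H_{11},\ldots,H_{mm}).
$$
\end{theorem}

\begin{proof}
Invariance is clear. Conditioning on $\{\|H\|\le r\}$ preserves the hypotheses, so by letting $r\to\infty$ afterwards we may assume that $H$ is bounded.

Let $\kappa=(\kappa_1\ge\cdots\ge\kappa_m\ge0)$ be a partition, and let $\chi_\kappa(g)$ be the corresponding Schur polynomial of the eigenvalues of $g$. The function $\Delta_\kappa=\prod_jD_j^{\kappa_j-\kappa_{j+1}}$, where $\kappa_{m+1}=0$, is a polynomial on the complex symmetric matrices. The group $GL(m,\CC)$ acts on such polynomials by $\pi(g)p(x)=p(g'xg)$, and $\Delta_\kappa$ is a highest weight vector of weight $2\kappa$. It therefore generates an irreducible module with character $\chi_{2\kappa}$, which remains irreducible under $U(m)$; see \cite{James} or \cite[Section VII.3]{Macdonald}. This module contains the normalized zonal polynomial
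$$
\Phi_\kappa(x)=\int_{O(m)}\Delta_\kappa(kxk')\dd k.
$$
We have $\Phi_\kappa(I_m)=1$. Also, $\Phi_\kappa(x)$ is a polynomial in $\tr x,\ldots,\tr x^m$, so it depends only on the eigenvalues of $x$, even when $x$ is complex symmetric.

Let $z$ be Hermitian and positive definite. By Schur's lemma, the operator $\int_{U(m)}\pi(uzu^*)\dd u$ acts on the module as the scalar $\chi_{2\kappa}(z)/\chi_{2\kappa}(I_m)$. Applying it to $\Phi_\kappa$ and evaluating at $x=I_m$, we get
\begin{equation}
\label{eq:FJ}
\int_{U(m)}\Phi_\kappa\big((uzu^*)'(uzu^*)\big)\dd u=\frac{\chi_{2\kappa}(z)}{\chi_{2\kappa}(I_m)}.
\end{equation}

For $\alpha\in\R^m$ with distinct entries, and Hermitian $h$ with distinct eigenvalues $h_1,\ldots,h_m$, the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} states that
$$
\Psi(\alpha,h):=\int_{U(m)}e^{-\tr(\diag(\alpha)uhu^*)}\dd u
=C_m\frac{\det(e^{-\alpha_ih_j})}{V(\alpha)V(h_1,\ldots,h_m)},
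$$
where $C_m$ depends only on $m$. Take $\alpha=(a_1,\ldots,a_m)$, so that $2\alpha_i=2a_m+m-i$. The bialternant formula for $\chi_{2\kappa}$ in the variables $e^{-h_j/2}$, and Weyl's dimension formula, give
$$
\frac{\det(e^{-(\alpha_i+\kappa_i)h_j})}{\det(e^{-\alpha_ih_j})}=\chi_{2\kappa}(e^{-h/2}),
\qquad
\frac{V(\alpha+\kappa)}{V(\alpha)}=\chi_{2\kappa}(I_m).
$$
Hence, for all Hermitian $h$ by continuity,
\begin{equation}
\label{eq:wrap}
\frac{\chi_{2\kappa}(e^{-h/2})}{\chi_{2\kappa}(I_m)}=\frac{\Psi(\alpha+\kappa,h)}{\Psi(\alpha,h)}.
\end{equation}

We now combine \eqref{eq:FJ} and \eqref{eq:wrap}, and use the invariance of $\nu$ twice:
\begin{align*}
\E\,\Delta_\kappa(X)=\E\,\Phi_\kappa(Z'Z)
&=\int\frac{\Psi(\alpha+\kappa,h)}{\Psi(\alpha,h)}\,e^{-\tr Ah}\,\nu(\mathrm{d}h)\\
&=\int\Psi(\alpha+\kappa,h)\,\nu(\mathrm{d}h)
=\E\exp\Big(-\sum_{j=1}^m\kappa_jH_{jj}\Big).
\end{align*}
The differences $\kappa_j-\kappa_{j+1}$ are arbitrary nonnegative integers. Thus the bounded random vectors $(D_j(X))_{j=1}^m$ and $(e^{-H_{11}-\cdots-H_{jj}})_{j=1}^m$ have the same mixed moments, and hence the same distribution. This is equivalent to the assertion.
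\end{proof}

\begin{remark}
Both identities in the proof have classical origins. Formula \eqref{eq:FJ} is a polynomial instance of Flensted-Jensen's relation between real and complex spherical functions \cite{FJ}. Formula \eqref{eq:wrap} is the link between complex products and Hermitian sums that was used by Klyachko \cite{Klyachko}. When $\nu$ has independent diagonal entries, as do the Hermitian P\'olya ensembles of \cite{FKK}, Theorem \ref{thm:transfer} yields a real invariant matrix with independent pivots.
\end{remark}

\begin{corollary}
\label{cor:rational}
Let $a>\frac12(m-1)$ and $0=c_1<\cdots<c_p$. Let $\tau_1,\ldots,\tau_p$ be real numbers such that $\tau_1+\cdots+\tau_i>m-1$ for every $i$, and put $f(z)=\prod_{i=1}^p(z+c_i)^{-\tau_i}$ for $\operatorname{Re}z>0$. Then there is an invariant $Y\in\cP_m$ with
$$
\widehat Y(\ii\xi)=\prod_{j=1}^m\frac{f(a_j+\ii\xi_j)}{f(a_j)},\qquad\xi\in\R^m.
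$$
\end{corollary}

\begin{proof}
Let $\nu$ be the measure given by Proposition \ref{prop:laplace}, divided by $\prod_jf(a_j)$. Taking $\Sigma=A+\diag(s)$ in that proposition shows that $e^{-\tr Ah}\nu(\mathrm{d}h)$ is the distribution of a random matrix $H$, and that
$$
\E\exp\Big(-\sum_js_jH_{jj}\Big)=\prod_j\frac{f(a_j+s_j)}{f(a_j)}
$$
for real $s_j>-a_j$. This extends to $s=\ii\xi$ by analytic continuation, and Theorem \ref{thm:transfer} completes the proof.
\end{proof}

\section{Fractional steps with Wishart and beta matrices}
\label{sec:wishart}

For $a,b>\frac12(m-1)$, the Wishart distribution $W_m(a,I_m)$ and the nonsingular multivariate beta distribution $B_m(a,b)$ have densities proportional to
$$
(\det x)^{a-\frac12(m+1)}e^{-\frac12\tr x}
\quad\text{and}\quad
(\det x)^{a-\frac12(m+1)}\det(I_m-x)^{b-\frac12(m+1)},
$$
on $\cP_m$ and on $\{x\in\cP_m:I_m-x\in\cP_m\}$, respectively. In both cases the pivots are independent. The $j$th pivot is chi-squared with $2a_j$ degrees of freedom in the first case, and beta with parameters $(a_j,b)$ in the second \cite[Theorems 3.2.14 and 3.3.3]{Muirhead}. Thus, for $\operatorname{Re}(a_j+s_j)>0$,
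\begin{equation}
\label{eq:transforms}
\widehat X(s)=\prod_{j=1}^m\frac{f(a_j+s_j)}{f(a_j)},\qquad
f(z)=\begin{cases}2^z\,\Gamma(z),&X\sim W_m(a,I_m),\\[2pt]
\Gamma(z)/\Gamma(z+b),&X\sim B_m(a,b).\end{cases}
\end{equation}
Powers of these functions on $\operatorname{Re}z>0$, and of their approximations below, are defined by the holomorphic logarithm that is real on $(0,\infty)$.

\subsection{The set of admissible times}

\begin{theorem}
\label{thm:main}
Let $m\ge2$ and $a>\frac12(m-1)$. Suppose that $X\sim W_m(a,I_m)$, or that $X\sim B_m(a,b)$ with $b>\frac12(m-1)$ and $b\ge1$. Then $X^{\circ t}$ exists if and only if $t\in\Lambda_m$. In that case $Y\sim X^{\circ t}$ has independent pivots, and
\begin{equation}
\label{eq:Yt}
\widehat Y(\ii\xi)=\prod_{j=1}^m\frac{f(a_j+\ii\xi_j)^t}{f(a_j)^t},\qquad\xi\in\R^m.
\end{equation}
\end{theorem}

\begin{proof}
The function $zf(z)$ equals $2^z\Gamma(z+1)$ or $\Gamma(z+1)/\Gamma(z+b)$. It is holomorphic near $[0,a]$ and positive on that interval. So Theorem \ref{thm:obstruction} applies with
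$$
R(s)=\prod_{j=1}^m\Big[\frac{(a_j+s_j)f(a_j+s_j)}{f(a_j)}\Big]^t,
$$
and it proves that the condition $t\in\Lambda_m$ is necessary.

If $t$ is an integer, then $Y=S_t$ satisfies \eqref{eq:Yt}, where $S_0=I_m$. It remains to treat $t>m-1$. For $r\in\N$ define, in the Wishart and beta cases respectively,
$$
f_r(z)=(2r)^z\prod_{0\le i\le r}\frac1{z+i},
\qquad
f_r(z)=\prod_{0\le i\le r}\frac1{z+i}\prod_{0\le i\le r-b}(z+b+i),
$$
where $i$ runs over integers. The formula
$$
\frac{\Gamma'(z)}{\Gamma(z)}=\lim_{r\to\infty}\Big(\log r-\sum_{i=0}^r\frac1{z+i}\Big)
$$
shows that $f_r'/f_r\to f'/f$ locally uniformly on $\operatorname{Re}z>0$. Consequently
\begin{equation}
\label{eq:approx}
\prod_{j=1}^m\frac{f_r(a_j+\ii\xi_j)^t}{f_r(a_j)^t}
\end{equation}
converges, for each $\xi$, to the right-hand side of \eqref{eq:Yt}.

We claim that \eqref{eq:approx} equals $\widehat Y_r(\ii\xi)$ for an invariant $Y_r$. In the Wishart case, apply Corollary \ref{cor:rational} with the points $0,1,\ldots,r$ and all exponents equal to $t$, and multiply the resulting matrix by the scalar $(2r)^t$.

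In the beta case, write $f_r(z)^t=\prod_i(z+c_i)^{-\tau_i}$ with $0=c_1<c_2<\cdots\le r$, merging any coincident points. For $0\le c\le r$,
$$
\sum_{i:\,c_i\le c}\tau_i
=t\,\big(\#\{i\ge0:i\le c\}-\#\{i\ge0:b+i\le c\}\big)\ge t>m-1,
$$
where the first inequality holds because $b\ge1$. So Corollary \ref{cor:rational} applies again, and the claim is proved.

By L\'evy's continuity theorem, $\ell(Y_r)$ converges in distribution. Lemma \ref{lem:basic}(iv) now provides an invariant $Y$ satisfying \eqref{eq:Yt}.
\end{proof}

By Lemma \ref{lem:power}, $n$ steps of either walk can be replaced by $q$ i.i.d.\ invariant steps exactly when $q$ divides $n$ or $n\ge q(m-1)$. Taking $q>n$, we see that no $S_n$ is infinitely divisible among the invariant distributions under $\circ$.

We also obtain the real counterpart of the two-parameter family in \cite{KK}.

\begin{corollary}
\label{cor:two}
Let $X\sim W_m(a,I_m)$ and $W^{-1}\sim W_m(\tilde a,I_m)$, where $a,\tilde a>\frac12(m-1)$, and let $t,\tilde t\ge0$. There is an invariant $Y$ with $\widehat Y(\ii\xi)=\widehat X(\ii\xi)^t\,\widehat W(\ii\xi)^{\tilde t}$ near $0$ if and only if $t\in\Lambda_m$ and $\tilde t\in\Lambda_m$.
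\end{corollary}

\begin{proof}
For sufficiency, take $Y=Y_1\circ Y_2^{-1}$, where $Y_1\sim X^{\circ t}$ and $Y_2\sim(W^{-1})^{\circ\tilde t}$ are independent, and use Lemma \ref{lem:basic}(i) and (ii). Conversely, by Lemma \ref{lem:basic}(ii),
$$
\widehat W(s)=\prod_{j=1}^m\frac{2^{-s_j}\,\Gamma(\tilde a_{m+1-j}-s_j)}{\Gamma(\tilde a_{m+1-j})}.
$$
This function is holomorphic near $B$ and positive on $B$, so its $\tilde t$th power may be absorbed into the function $R$ of the preceding proof. Theorem \ref{thm:obstruction} gives $t\in\Lambda_m$. The same argument applied to $Y^{-1}$ gives $\tilde t\in\Lambda_m$.
\end{proof}

\begin{remark}
For $m\ge3$, Theorem \ref{thm:main} covers every nonsingular beta distribution. For $m=2$ and $\frac12<b<1$, the proof of necessity remains valid, but we have not decided whether the non-integer powers $t>1$ exist. We also do not treat the other symmetric cones.
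\end{remark}

\subsection{Factorizations of products of Gaussian matrices}

If $G_1,\ldots,G_n$ are independent $m\times m$ matrices with i.i.d.\ standard normal entries, then $G_1G_1'\sim W_m(m/2,I_m)$, and the products $G_1\cdots G_n$ lift the Wishart walk to the general linear group. On the group, the factors need not be assumed invariant.

\begin{theorem}
\label{thm:gaussian}
Let $m\ge2$ and $n,q\in\N$, and let $G_1,\ldots,G_n$ be independent real standard Gaussian $m\times m$ matrices. There exist i.i.d.\ random real $m\times m$ matrices $g_1,\ldots,g_q$ such that
\begin{equation}
\label{eq:factor}
g_1\cdots g_q\eqdist G_1\cdots G_n
\end{equation}
if and only if $q$ divides $n$ or $n\ge q(m-1)$. This condition remains necessary when the $G_i$ are i.i.d.\ with any density $w$ as in Example \ref{ex:schwartz}.
\end{theorem}

\begin{proof}
The condition says that $n/q\in\Lambda_m$. Put $X=G_1G_1'$ and $Q=G_1\cdots G_n$. The distribution of $Q$ is unchanged by left or right multiplication by $O(m)$. Hence $QQ'$ is invariant, and repeated use of \eqref{eq:cocycle2} shows that $QQ'\sim X^{\circ n}$.

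Suppose that the $G_i$ are Gaussian and that $n/q\in\Lambda_m$. By Theorem \ref{thm:main}, we may take $Y_i\sim X^{\circ(n/q)}$ and Haar distributed $k_i\in O(m)$, all independent. Put $g_i=Y_i^{1/2}k_i$ and $P=g_1\cdots g_q$. The distribution of each $g_i$ is unchanged by left or right multiplication by $O(m)$, so \eqref{eq:cocycle2} and Lemma \ref{lem:power} give $PP'\eqdist QQ'$. By right invariance and the polar decomposition, $P\eqdist(PP')^{1/2}k$ with $k$ independent and Haar distributed, and likewise for $Q$. This proves \eqref{eq:factor}.

Conversely, suppose that \eqref{eq:factor} holds, with $w$ as in Example \ref{ex:schwartz}. Then the $g_i$ are almost surely nonsingular. Let $g_0$ be a further independent copy of $g_1$, and put $P=g_1\cdots g_q$. In the identity
$$
g_0P=(g_0\cdots g_{q-1})\,g_q,
$$
the product in parentheses is distributed as $Q$ and is independent of $g_q$. So the distribution of $kg_0P$ is the same for all $k\in O(m)$. Since $PP'$ is invariant and independent of $g_0$, formula \eqref{eq:cocycle2} gives
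$$
\E\,\Delta_{\ii\xi}(kg_0PP'g_0'k')=\theta_k(\xi)\,\widehat X(\ii\xi)^n,
\qquad
\theta_k(\xi):=\E\,\Delta_{\ii\xi}(kg_0g_0'k').
$$
Restrict $\xi$ to a neighborhood of $0$ on which $\widehat X(\ii\xi)\ne0$. The left-hand side does not depend on $k$, so neither does $\theta_k(\xi)$; denote it by $\theta(\xi)$.

For any fixed nonsingular $g=Lk$, it follows from \eqref{eq:cocycle} that
$$
\E\,\Delta_{\ii\xi}(g\,g_0g_0'\,g')=\Delta_{\ii\xi}(gg')\,\theta(\xi).
$$
Applying this identity successively to $g_q,g_{q-1},\ldots,g_1$, each time conditionally on the earlier factors, we obtain
$$
\widehat X(\ii\xi)^n=\E\,\Delta_{\ii\xi}(PP')=\theta(\xi)^q.
$$
Finally, let $k$ be Haar distributed and independent of $g_0$. The matrix $Y=kg_0g_0'k'$ is invariant, and $\widehat Y(\ii\xi)=\theta(\xi)$ near $0$. Hence $Y\sim X^{\circ(n/q)}$, and Example \ref{ex:schwartz} gives $n/q\in\Lambda_m$.
\end{proof}

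\begin{example}
Let $q=2$ and let $n$ be odd. Then the factorization \eqref{eq:factor} of a Gaussian product exists exactly when $n\ge2m-1$. Thus a single Gaussian matrix of order $m\ge2$ is never distributed as a product of two i.i.d.\ real matrices of that order. A product of three Gaussian matrices has such a factorization only for $m=2$, and a product of five only for $m=2$ and $m=3$.
\end{example}

\appendix

\section{Laplace transforms on the Hermitian matrices}
\label{appendix}

If every exponent $\tau_i$ below exceeds $m-1$, then the next result follows by convolving complex Wishart measures; compare \cite[(2.26)]{FKK}. For the beta distribution we need negative exponents as well. The proof is a matrix version of the familiar expansion of a sum of gamma variables as a mixture of gamma distributions. It was suggested by Bru's Wishart processes \cite{Bru}, with the dimension parameter allowed to vary in time.

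\begin{proposition}
\label{prop:laplace}
Let $0=c_1<\cdots<c_p$, and let $\tau_1,\ldots,\tau_p\in\R$ satisfy $N_i:=\tau_1+\cdots+\tau_i>m-1$ for every $i$. Then there is a unitarily invariant positive measure $\nu$ on the positive definite Hermitian $m\times m$ matrices such that
$$
\int e^{-\tr\Sigma h}\,\nu(\mathrm{d}h)=\prod_{i=1}^p\det(\Sigma+c_iI_m)^{-\tau_i}
$$
for every positive definite Hermitian $\Sigma$.
\end{proposition}

\begin{proof}
For $N>m-1$ and every partition $\kappa$ with at most $m$ parts,
\begin{equation}
\label{eq:gamma}
\int_{h>0}e^{-\tr\Sigma h}(\det h)^{N-m}\chi_\kappa(h)\dd h
=C_{N,\kappa}\,(\det\Sigma)^{-N}\chi_\kappa(\Sigma^{-1}),
\end{equation}
where $0<C_{N,\kappa}<\infty$ \cite[Lemma XI.2.3]{FK}. Also, $\chi_\kappa(h)\ge0$ for $h>0$.

Let $F_i(\Sigma)$ be the product of the first $i$ factors in the statement. We show by induction that $F_i$ is the Laplace transform of a density of the form
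\begin{equation}
\label{eq:series}
e^{-c_i\tr h}(\det h)^{N_i-m}\sum_\kappa\beta_\kappa\chi_\kappa(h),\qquad\beta_\kappa\ge0.
\end{equation}
For $i=1$, this is \eqref{eq:gamma} with $\kappa=0$.

Assume the claim for some $i<p$. By Pieri's rule, $(\tr h)\chi_\kappa(h)$ is a sum of Schur polynomials. Since $c_{i+1}>c_i$, it follows that
$$
e^{(c_{i+1}-c_i)\tr h}\sum_\kappa\beta_\kappa\chi_\kappa(h)=\sum_\kappa\tilde\beta_\kappa\chi_\kappa(h),
$$
where each $\tilde\beta_\kappa$ is a finite sum of nonnegative terms. We use this to rewrite \eqref{eq:series} and then integrate term by term, as Tonelli's theorem permits. With $\Sigma_1=\Sigma+c_{i+1}I_m$, the result is
$$
F_i(\Sigma)=(\det\Sigma_1)^{-N_i}\sum_\kappa\tilde\beta_\kappa\,C_{N_i,\kappa}\,\chi_\kappa(\Sigma_1^{-1}).
$$
Multiplication by $(\det\Sigma_1)^{-\tau_{i+1}}$ changes the left-hand side to $F_{i+1}(\Sigma)$, and changes the exponent of the determinant on the right to $-N_{i+1}$. Because $N_{i+1}>m-1$, we may apply \eqref{eq:gamma} term by term in the opposite direction. Thus $F_{i+1}$ is the Laplace transform of a density of the form \eqref{eq:series}, with $i+1$ in place of $i$ and with the nonnegative coefficients $\tilde\beta_\kappa C_{N_i,\kappa}/C_{N_{i+1},\kappa}$.

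This completes the induction. The density obtained for $i=p$ is unitarily invariant, and it defines $\nu$.
\end{proof}

\end{document}
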